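# Assortment Optimization under Logit Preferences with an Arbitrary Product Unavailability Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer who finds several preferred products missing may give up, and the chance that she does so can depend on everything she has seen. We study assortment optimization when preference lists follow the multinomial logit model and the decision to leave is an *arbitrary* function of the search history, available only through a simulator. We give a randomized algorithm that finds a $(1-\epsilon)$-optimal assortment under cardinality and space constraints. Its running time is $2^{\tilde O(1/\epsilon^2)}$ times a polynomial in the input size and in $\kappa$, where $1/\kappa$ is a lower bound on the probability that an optimal assortment makes a sale. The key step shows that, for every leaving rule, revenue is approximately determined by $\tilde O(1/\epsilon^2)$ linear statistics of the assortment. For the logit model with rank cutoffs we remove the dependence on $\kappa$. For general rules that dependence is unavoidable, and so is the exponent 2, unless 3-SAT with $s$ clauses can be solved in randomized time $2^{s^{1-\Omega(1)}}$.

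## 1. Introduction

Shoppers do not substitute indefinitely. Each missing product is a reason to try another store, and the reaction is stronger when the product matters more to the shopper (Fitzsimons 2000). A retailer who drops a product therefore risks both its own sales and sales that would have gone to products further down the customer's list.

Mehrani and Sefair (2020) model this *cumulative effect of product unavailability*. Their customer works through a preference list and, after each failed attempt, leaves with a probability that depends on the missing product and its position. They do not optimize expected revenue in this model. Instead they replace the top of the random list by a worst-case list, and solve the resulting bi-level problem by integer programming. This leaves open whether expected revenue can be optimized efficiently when customers remember what they failed to find.

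We show that it can, to any fixed accuracy, when the lists come from the multinomial logit (MNL) model. No structure is needed in the leaving decision. It may depend on the number, identities, order and utilities of the missing products, and it need not be monotone in any of them.

Our main result, Theorem 2, is an algorithm that returns a $(1-\epsilon)$-optimal assortment in time
$$2^{O(\epsilon^{-2}\log^5(1/\epsilon))}\cdot \mathrm{poly}(\text{input size},\kappa)$$
whenever an optimal assortment sells with probability at least $1/\kappa$. The degree of the polynomial does not depend on $\epsilon$. For polynomially bounded $\kappa$, the algorithm is thus a randomized *efficient polynomial-time approximation scheme* (EPTAS). Its basis is Theorem 1. Although a leaving rule can take exponentially many numbers to describe, its effect on revenue is controlled by one positive semidefinite matrix whose trace does not grow with the number of products.

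Section 2 places these results in the literature. Sections 3 and 4 define the choice model and the optimization problem. Section 5 develops the algorithms, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Literature review

### 2.1. Choice models

Under the MNL model, a revenue-ordered assortment is optimal without constraints (Talluri and van Ryzin 2004), and the cardinality-constrained problem is polynomially solvable (Rusmevichientong et al. 2010). Under an arbitrary distribution over lists, the problem is NP-hard to approximate within $n^{1-\epsilon}$ (Aouad et al. 2018). Comparable hardness holds for mixtures of many MNL models (Désir et al. 2022).

The Markov chain model of Blanchet et al. (2016) lets the leaving probability depend on the last missing product only. Its cardinality-constrained problem is already APX-hard (Désir et al. 2020), so our assumption of logit lists cannot be relaxed to Markov chain lists. Berbeglia (2016) defines random walk models that depend on the whole history. Other work limits the length of the search (Nip et al. 2017, Feldman et al. 2019).

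The closest algorithmic result is due to Bai et al. (2024). In their *MNL model with rank cutoffs*, a customer considers only her $k$ best alternatives, where $k$ is independent of her utilities. They prove NP-hardness and give a polynomial-time approximation scheme. Leaving in that model depends on how many products were missing, but not on which ones.

### 2.2. Solution methods

For their worst-case model, Mehrani and Sefair (2020) give a cutting-plane method, a greedy heuristic, and a polynomial algorithm for the unconstrained case with one top-priority product.

Our tools come from other areas.

- Enumerating a few linear statistics and solving a linear program is the standard approach to dense constraint satisfaction problems (Arora et al. 1999, Frieze and Kannan 1999).
- Reducing dimension through the gradients of a function is the viewpoint of Chatterjee and Dembo (2016) and Eldan (2018).
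- Inequality (4) below is a continuous-time relative of Fourier inequalities for decision trees (O'Donnell and Servedio 2007, Schramm and Steif 2010).
- Our rounding is a variant of pipage rounding with a concave potential (Ageev and Sviridenko 2004, Harvey and Olver 2014).

This paper makes three contributions. First, it gives an approximation scheme for all history-dependent leaving rules. To our knowledge, none was known even for the product- and position-dependent rule of Mehrani and Sefair. Second, it gives an EPTAS for rank cutoffs with arbitrary weights, unbounded cutoffs, and both cardinality and space constraints. Third, it identifies the limits of these results and shows that the worst-case model is far harder to approximate than the expected-revenue model.

## 3. Logit choice model with a general leaving rule

Let $N=\{1,\dots,n\}$ be the set of products and let $0$ be the no-purchase option. Option $i$ has weight $\nu_i>0$, with $\nu_0=1$. Its utility $U_i$ is $\ln\nu_i$ plus an independent standard Gumbel variable. The variables $X_i=e^{-U_i}$ are then independent and exponential with rates $\nu_i$. We call $X_i$ the *clock* of option $i$. The customer examines options in the order in which their clocks ring.

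For $S\subseteq N$, put $X_S=\min_{i\in S}X_i$, with $X_\emptyset=\infty$. We write $\mathbf 1_S$ for the indicator vector of $S$, $v(S)=\sum_{i\in S}v_i$ for a vector $v$, and $x\wedge y=\min\{x,y\}$. For a positive semidefinite matrix $G$, let $\|u\|_G=(u^\top Gu)^{1/2}$.

**Definition 1.** A *leaving rule* is a measurable function $T=T(X,\xi)\in[0,X_0]$ of the clocks and an independent random seed $\xi$, defined also when some product clocks equal $\infty$. For every $t$, whether $T\le t$ must be determined by $\xi$ and by the labels and values of the clocks that have rung by time $t$. When $S$ is offered, the customer buys the product of $S$ with the smallest clock if $X_S\le T$. Otherwise she buys nothing.

Thus $T$ is the time at which the customer would leave an empty store. The only restriction is that her decision cannot depend on the part of her list that she has not reached.

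**Example 1.** The following are leaving rules.

1. $T=X_0$. This is the MNL model.
2. For $k\le\bar u$, the customer leaves with probability $\eta_{ik}p_i^0$ if her $k$th attempt is the unavailable product $i$. This is the choice model in Equation (1) of Mehrani and Sefair (2020), with logit lists.
3. With probability $\lambda_k$, $T$ equals $T_k$, the minimum of $X_0$ and the $k$th smallest product clock, for $k=1,\dots,n$. This is the MNL model with rank cutoffs.
4. The customer leaves once two products of the same brand have been missing, or once utility has fallen a fixed amount below that of her first choice.

Any mixture of leaving rules is again a leaving rule. The model therefore allows any number of customer categories that share the weights $\nu$.

Define $B(S)=\mathbb E[T\wedge X_S]$. Let $T^S$ be the value of $T$ when the clocks in $S$ are set to $\infty$.

**Lemma 1.** *For nonempty $S$, we have $\mathbb P(T\wedge X_S>t)=e^{-\nu(S)t}\,\mathbb P(T^S>t)$, and product $i\in S$ is purchased with probability $\nu_iB(S)$.*

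*Proof.* For $t<X_S$, Definition 1 shows that $T\le t$ if and only if $T^S\le t$. Hence $T\wedge X_S=T^S\wedge X_S$, and the events $\{X_S\le T\}$ and $\{X_S\le T^S\}$ coincide. Since $T^S$ is independent of the clocks in $S$, the first claim follows. For the same reason, $i$ is purchased with probability $\int_0^\infty \nu_ie^{-\nu(S)t}\,\mathbb P(T^S\ge t)\,dt=\nu_iB(S)$. $\square$

## 4. Assortment optimization problem

Product $i$ earns revenue $r_i>0$ and occupies space $\gamma_i\ge0$. Put $a_i=\nu_ir_i$. By Lemma 1, the purchase probability and expected revenue of $S$ are
$$P(S)=\nu(S)B(S),\qquad R(S)=a(S)B(S).$$
The retailer solves
$$z^*=\max_{S\in\Omega}R(S),\qquad \Omega=\{S\subseteq N:\ |S|\le\bar c,\ \gamma(S)\le\mu\}.\tag{1}$$

The numerical data are rational. The rule is accessed through a *simulator* that takes the clocks and returns a draw of $T$ at unit cost. We treat draws from standard distributions, square roots and eigenvector computations as exact. Polynomially many bits suffice for all tolerances below.

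Simulation cannot detect extremely rare sales. For $\kappa\ge1$ we therefore define
$$z_\kappa=\max\{R(S):\ S\in\Omega,\ P(S)\ge1/\kappa\},$$
with $z_\kappa=0$ if no such $S$ exists. We always have $z_\kappa\ge z^*-\max_ir_i/\kappa$, and $z_\kappa=z^*$ if an optimal assortment sells with probability at least $1/\kappa$. If customers always examine the first option on their list, as in Example 1, then $\kappa=(1+\nu(N))/\min_{i\in N}\nu_i$ guarantees $z_\kappa=z^*$.

For a horizon $H>0$, define
$$B_H(S)=\mathbb E[T\wedge X_S\wedge H],\qquad b_H=\mathbb E[T\wedge H].$$

**Lemma 2.** *For nonempty $S$,*
$$(1-e^{-\nu(S)H})B(S)\le B_H(S)\le B(S)\qquad\text{and}\qquad b_H\le(1+\nu(S)H)B(S).$$

*Proof.* By Lemma 1,
$$0\le B(S)-B_H(S)=e^{-\nu(S)H}\int_0^\infty e^{-\nu(S)t}\,\mathbb P(T^S>t+H)\,dt\le e^{-\nu(S)H}B(S).$$
For the last claim, take expectations in $T\wedge H\le T\wedge X_S+H\,\mathbb 1\{X_S\le T\}$ and use $P(S)=\nu(S)B(S)$. $\square$

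## 5. Solution approach

Section 5.1 shows what revenue ordering achieves. Section 5.2 develops the approximation scheme and its extensions.

### 5.1. Revenue-ordered assortments for the unconstrained problem

**Proposition 1.** *Without constraints, some revenue-ordered assortment earns at least $z^*/2$, for every leaving rule.*

*Proof.* Let $S^*$ be a nonempty optimal assortment. Since $B$ is nonincreasing and $P$ is nondecreasing under inclusion, every $S$ satisfies
$$R(S)\ge a(S)\,\frac{P(S\cup S^*)}{\nu(S\cup S^*)}\ge P(S^*)\,\frac{a(S)}{\nu(S^*)+\nu(S)}.$$
The last fraction is an MNL revenue function with no-purchase weight $\nu(S^*)$, so a revenue-ordered set maximizes it (Talluri and van Ryzin 2004). At $S=S^*$, the right-hand side equals $z^*/2$. $\square$

**Example 2.** The factor $1/2$ is tight. Let $\nu=(M,M^3,M^2)$ and $r=(M,1+1/M,1)$, and let the customer leave early exactly when she finds product 3 missing. As $M\to\infty$, the revenues of $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ tend to 1, while $R(\{1,3\})\to2$.

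### 5.2. Approximation scheme for the constrained problem

#### 5.2.1. Low-dimensional structure of the unavailability effect

Let $D$ be the diagonal matrix with entries $\sqrt{\nu_1},\dots,\sqrt{\nu_n}$.

**Theorem 1.** *For every leaving rule and every $H>0$, there is a positive semidefinite matrix $Q$ with $\operatorname{tr}Q\le b_H$ such that, for all $S,S'\subseteq N$,*
$$|B_H(S)-B_H(S')|\le Hb_H\,|\nu(S)-\nu(S')|+\sqrt{2Hb_H}\;\|D(\mathbf 1_S-\mathbf 1_{S'})\|_Q.\tag{2}$$

At most $1/\delta^2$ eigenvalues of $Q$ exceed $\delta^2b_H$. So only a few directions in the space of assortments matter, regardless of $n$ and of the rule.

*Proof.* For each $i\in N$, take independent Poisson processes $Y_i$ (red) and $Z_i$ (blue), each of rate $\nu_i/2$. Realize $X_i$ as the first arrival of $Y_i+Z_i$. Let $\mathcal Y$ denote the complete red paths. Define vectors in $\mathbb R^n$ by
$$M_i(t)=\frac{Z_i(t)-\nu_it/2}{\sqrt{\nu_i/2}},\qquad g_t=\mathbb E\big[\mathbb 1\{T>t\}\,M(t)\mid\mathcal Y\big].$$
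With $\psi(g)=gg^\top/\|g\|$ and $\psi(0)=0$, set
$$Q=\frac1{\sqrt H}\int_0^H\mathbb E\,\psi(g_t)\,dt.\tag{3}$$

*Step 1: the trace.* Fix the red paths. Then $T$ is a stopping time for the filtration generated by the blue processes, with $\xi$ and $X_0$ known at time zero. For a unit vector $e$, the process $\langle e,M(t)\rangle^2-t$ is a martingale in this filtration. On $\{T>t\}$ we have $M(t)=M(T\wedge t)$. Cauchy–Schwarz and optional stopping give
$$\langle e,g_t\rangle^2\le\mathbb P(T>t\mid\mathcal Y)\;\mathbb E[T\wedge t\mid\mathcal Y].$$
Put $\beta=\mathbb E[T\wedge H\mid\mathcal Y]$. Maximizing over $e$, we obtain
$$\|g_t\|^2\le\beta\;\mathbb P(T>t\mid\mathcal Y)\qquad\text{for }t\le H.\tag{4}$$
Hence $\int_0^H\|g_t\|^2dt\le\beta^2$, and so $\int_0^H\|g_t\|\,dt\le\sqrt H\beta$. Taking expectations gives
$$\int_0^H\mathbb E\|g_t\|\,dt\le\sqrt H\,b_H.\tag{5}$$
Since $\operatorname{tr}\psi(g)=\|g\|$, this proves $\operatorname{tr}Q\le b_H$.

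*Step 2: a formula for the gradient.* For $x\in[0,1]^n$, with the convention $0^0=1$, let
$$f(x)=\int_0^H\mathbb E\Big[\mathbb 1\{T>t\}\prod_{i\in N}(1-x_i)^{Y_i(t)+Z_i(t)}\Big]dt.$$
Then $f(\mathbf 1_S)=B_H(S)$. The $i$th partial derivative of the integrand is at most $Y_i(H)+Z_i(H)$ in absolute value, so we may differentiate under the integral.

Condition on $\xi$, $X_0$ and the uncolored processes $Y_i+Z_i$. These determine $T$, and the colors of the arrivals remain independent fair coins. If $Y_i(t)+Z_i(t)=k$, averaging over the colors gives
$$\mathbb E\,(1-2x_i)^{Y_i(t)}=(1-x_i)^k,\qquad \mathbb E\big[2Z_i(t)(1-2x_i)^{Y_i(t)}\big]=k(1-x_i)^{k-1},$$
where the last expression is zero for $k=0$. Put $W_t(x)=\prod_j(1-2x_j)^{Y_j(t)}$. It follows that
$$-\partial_if(x)=\int_0^H\mathbb E\big[\mathbb 1\{T>t\}\,2Z_i(t)\,W_t(x)\big]dt.$$
Now $2Z_i(t)=\nu_it+\sqrt{2\nu_i}\,M_i(t)$, and $W_t(x)$ is a function of $\mathcal Y$. Therefore
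$$-\nabla f(x)=\nu\int_0^Ht\,\mathbb E\big[\mathbb 1\{T>t\}W_t(x)\big]dt+\sqrt2\,D\int_0^H\mathbb E\big[W_t(x)\,g_t\big]dt.$$

*Step 3: removing the dependence on $x$.* The point $x$ enters only through $W_t(x)$, and $|W_t(x)|\le1$. For every $u\in\mathbb R^n$,
$$|\langle\nabla f(x),u\rangle|\le Hb_H|\langle\nu,u\rangle|+\sqrt2\int_0^H\mathbb E|\langle g_t,Du\rangle|\,dt.$$
By Cauchy–Schwarz, (3) and (5), the last integral is at most
$$\Big(\int_0^H\mathbb E\|g_t\|\,dt\Big)^{1/2}\Big(\int_0^H\mathbb E\big[(Du)^\top\psi(g_t)Du\big]dt\Big)^{1/2}\le\sqrt{Hb_H}\,\|Du\|_Q.$$
Integrating along the segment from $\mathbf 1_{S'}$ to $\mathbf 1_S$ proves (2). $\square$

The matrix $Q$ can be estimated by simulation. Let $\|\cdot\|_*$ denote the trace norm and $\|\cdot\|_F$ the Frobenius norm.

**Lemma 3.** *Given $H$ and $\zeta\in(0,1)$, one can compute with $\mathrm{poly}(n,1/\zeta)$ operations a positive semidefinite matrix $\hat Q$ with $\mathbb E\|\hat Q-Q\|_*\le\zeta H/10$.*

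*Proof.* Let $m=\lceil1600n^2/\zeta^2\rceil$. Independently for $j=1,\dots,m$, draw $t$ uniformly from $[0,H]$ and draw the first red arrival of each product. These determine a value $g^j$ of $g_t$. Keeping them fixed, average $m$ independent draws of $\mathbb 1\{T>t\}M(t)$ to obtain $\hat g^j$. Each draw needs $X_0$, the first blue arrivals, the counts $Z_i(t)$, and one simulator call. Set
$$\hat Q=\frac{\sqrt H}m\sum_{j=1}^m\psi(\hat g^j).$$

For nonzero $g,h$ with unit directions $\bar g,\bar h$, we have $\psi(g)-\psi(h)=(g-h)\bar g^\top+h(\bar g-\bar h)^\top$ and $\|h\|\,\|\bar g-\bar h\|\le2\|g-h\|$. Thus $\|\psi(g)-\psi(h)\|_F\le3\|g-h\|$, which also holds if $g$ or $h$ is zero.

Since $\mathbb E\|M(t)\|^2=nt$, we have $\mathbb E\|\hat g^j-g^j\|^2\le nH/m$. The matrices $\sqrt H\,\psi(g^j)$ are independent with mean $Q$, and by (4) their Frobenius norms are at most $H$. Hence
$$\mathbb E\|\hat Q-Q\|_F\le3H\sqrt{n/m}+H/\sqrt m\le4H\sqrt{n/m}.$$
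The claim follows from $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$. $\square$

#### 5.2.2. Generating candidate assortments

We next construct a list of feasible assortments that approximates every feasible assortment in the quantities appearing in (2).

**Proposition 2.** *Let $\ell^1,\dots,\ell^d\in\mathbb R_+^n$ satisfy $s_i:=\sum_k\ell_i^k>0$ for all $i$. Let $G$ be positive semidefinite with $\sum_iG_{ii}/s_i\le1$, and let $\delta\in(0,1/2]$. In time $2^{O(d^2\delta^{-2}\log(d/\delta))}$ times a polynomial in the input size, one can construct a list $\mathcal L\subseteq\Omega$ with the following property. For every $S\in\Omega$ with $\ell^k(S)\le1$ for all $k$, some $S'\in\mathcal L$ satisfies*
$$|\ell^k(S)-\ell^k(S')|\le3\delta\quad(k=1,\dots,d),\qquad\|\mathbf 1_S-\mathbf 1_{S'}\|_G\le5\delta.$$

*Proof.* By the triangle and Cauchy–Schwarz inequalities, a vector $u$ with at most $p$ nonzero entries satisfies
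$$\|u\|_G\le\sum_i\sqrt{G_{ii}}\,|u_i|\le\Big(p\sum_iG_{ii}u_i^2\Big)^{1/2}.\tag{6}$$

Discard the products with $s_i>d$, which cannot belong to $S$. The remaining products satisfy $\sum_iG_{ii}\le d$. Put $\theta=\delta^2/(d+3)$ and $K=\lceil d/\theta\rceil$, and partition them into
$$N_1=\{i:s_i>\theta,\ G_{ii}>\delta^2/K^2\},\quad N_2=\{i:s_i>\theta,\ G_{ii}\le\delta^2/K^2\},\quad N_3=\{i:s_i\le\theta\}.$$
Write $S_j=S\cap N_j$. Then
$$|S_1|+|S_2|\le K,\qquad|N_1|\le dK^2/\delta^2,\qquad\sum_{i\in N_3}G_{ii}\le\theta.$$
The algorithm tries every combination of the choices in Steps 1–3 and skips those with an infeasible linear program. We follow the combination that corresponds to $S$.

*Step 1: products in $N_1$.* Enumerate the subsets of $N_1$ of size at most $K$. One of them is $S_1$.

*Step 2: products in $N_2$.* The *signature* of $V\subseteq N_2$ consists of $|V|$ and the $d$ integers $\sum_{i\in V}\lfloor K\ell_i^k/\delta\rfloor$. All entries of the signature of $S_2$ are at most $K/\delta$. For each attainable signature in this range, the knapsack dynamic program finds a set of minimum space. Let $S_2'$ be the set found for the signature of $S_2$. Then $|S_2'|=|S_2|$, $\gamma(S_2')\le\gamma(S_2)$ and $|\ell^k(S_2')-\ell^k(S_2)|\le\delta$. By (6), $\|\mathbf 1_{S_2}-\mathbf 1_{S_2'}\|_G\le2\delta$.

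*Step 3: products in $N_3$.* Let $E$ be the diagonal matrix with entries $\sqrt{s_i}$. The matrix $E^{-1}GE^{-1}$ has trace at most 1. Let $\rho_j$ be its eigenvalues and $e_j$ its orthonormal eigenvectors, and put $\phi_j(x)=\sqrt{\rho_j}\langle e_j,Ex\rangle$. The set $J=\{j:\rho_j>\delta^2/(2d)\}$ has at most $2d/\delta^2$ elements, and
$$\|u\|_G^2\le\sum_{j\in J}\phi_j(u)^2+\frac{\delta^2}{2d}\sum_is_iu_i^2.\tag{7}$$

Note that $|\phi_j(\mathbf 1_{S_3})|\le\sqrt d$. Divide $[-\sqrt d,\sqrt d]$ into intervals of length at most $\delta^2/\sqrt{2d}$, and choose one for each $j\in J$. Divide $[0,1]$ into intervals of length at most $\delta$, and choose one for each $k$. By linear programming, find $x\in[0,1]^{N_3}$ such that every $\phi_j(x)$ and $\langle\ell^k,x\rangle$ lies in its interval and
$$\sum_ix_i\le\bar c-|S_1\cup S_2'|,\qquad\langle\gamma,x\rangle\le\mu-\gamma(S_1\cup S_2').$$
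For the correct intervals, $\mathbf 1_{S_3}$ is feasible. Any solution $x$ then has $|\langle\ell^k,x\rangle-\ell^k(S_3)|\le\delta$. Moreover, $u=x-\mathbf 1_{S_3}$ satisfies $\sum_is_iu_i^2\le\langle s,x\rangle+s(S_3)\le2d$. By (7), $\|x-\mathbf 1_{S_3}\|_G\le\sqrt2\,\delta$.

*Step 4: rounding.* For $y\in[0,1]^{N_3}$, define
$$\Psi(y)=\|y-x\|_G^2+(d+3)\sum_{i\in N_3}G_{ii}\,y_i(1-y_i).$$
Start at $y=x$, where $\Psi\le(d+3)\theta/4=\delta^2/4$. While $y$ has at least $d+3$ fractional entries, choose a nonzero direction supported on $d+3$ of them and orthogonal to $\ell^1,\dots,\ell^d$, to $\gamma$ and to the all-ones vector. By (6), $\Psi$ is concave along this direction. We can therefore move to an endpoint of the feasible segment without increasing $\Psi$, which makes another entry integral.

After at most $n$ moves, at most $d+2$ entries are fractional and $\|y-x\|_G\le\delta/2$. Set these entries to zero, and let $S_3'$ be the resulting set. This last change moves each $\langle\ell^k,y\rangle$ by at most $(d+2)\theta\le\delta$. By (6), its $G$-seminorm is at most $\sqrt{(d+2)\theta}\le\delta$.

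Add $S'=S_1\cup S_2'\cup S_3'$ to $\mathcal L$. Rounding never increases cardinality or space, so every listed set is feasible. The errors add up to at most $3\delta$ for each $\ell^k$, and to at most $(2+\sqrt2+\frac12+1)\delta<5\delta$ in the $G$-seminorm. The number of combinations tried is $2^{O(K\log(d/\delta))}$, and $K=O(d^2/\delta^2)$. $\square$

#### 5.2.3. The algorithm

Algorithm 1 combines these results. Line 2 guesses $\nu(S)$ and $a(S)$ for a best assortment $S$, each within a factor of two. Lines 3–4 estimate the matrix of Theorem 1, and Line 5 builds the candidates. Line 6 assigns each candidate a lower confidence bound on its revenue.

> **Algorithm 1: Approximation scheme for Problem (1)**
>
> 1. Set $L=2\lceil\ln(1/\epsilon)\rceil$, $\delta=\epsilon/L^2$ and $\zeta=\delta^2/(\kappa L)$.
> 2. For all integer powers of two $w\in[\min_{i\in N}\nu_i,\,2\nu(N)]$ and $A\in[\min_ia_i,\,2a(N)]$, execute Lines 3–6.
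> 3. Set $H=L/w$ and compute $\hat Q$ by Lemma 3.
> 4. Set $G=D\hat QD/(w\operatorname{tr}\hat Q)$, or $G=0$ if $\hat Q=0$.
> 5. Construct $\mathcal L$ by Proposition 2, with $d=2$, $\ell^1=\nu/w$ and $\ell^2=a/A$.
> 6. For each $S'\in\mathcal L$, estimate $B_H(S')$ within $\zeta H$ by a sample mean $\hat B(S')$. Give $S'$ the score $a(S')(\hat B(S')-\zeta H)$.
> 7. Return a set $\hat S$ with the highest score.

**Theorem 2.** *For every leaving rule, every $\epsilon\in(0,1/2)$ and every $\kappa\ge1$, Algorithm 1 run with accuracy $\epsilon/25$ returns $\hat S\in\Omega$ such that, with probability at least $4/5$,*
$$R(\hat S)\ge(1-\epsilon)z_\kappa.$$
*Its running time is $2^{O(\epsilon^{-2}\log^5(1/\epsilon))}$ times a polynomial in the input size and $\kappa$.*

*Proof.* We show that accuracy $\epsilon\le1/50$ yields the factor $1-25\epsilon$.

Proposition 2 applies in Line 5 because $s_i\ge\nu_i/w$ and $\sum_iG_{ii}\,w/\nu_i\le1$. The samples in Line 6 lie in $[0,H]$. If $\Sigma\ge2$ bounds the total number of candidates, Hoeffding's inequality shows that $O(\zeta^{-2}\log\Sigma)$ samples per candidate make all estimates accurate with probability at least $9/10$. In that event, no score exceeds the revenue of its set, by Lemma 2. There are polynomially many pairs $(w,A)$, so the running time is as stated. It remains to find one candidate with a high score.

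Assume $z_\kappa>0$. Let $S$ attain $z_\kappa$, and write $B=B(S)$. Consider the iteration in which $w/2<\nu(S)\le w$ and $A/2<a(S)\le A$. By Lemma 3 and Markov's inequality, $\|\hat Q-Q\|_*\le\zeta H$ in this iteration with probability at least $9/10$. Assume that both events occur.

We have $B=P(S)/\nu(S)\ge1/(\kappa w)$. Together with Lemma 2, this gives
$$\zeta H\le\delta^2B,\qquad B_H(S)\ge(1-\epsilon)B,\qquad b_H\le(1+L)B.\tag{8}$$
In particular, both $b_H$ and $\operatorname{tr}\hat Q\le b_H+\zeta H$ are at most $2LB$.

Let $S'$ be the candidate that Proposition 2 provides for $S$, and put $u=\mathbf 1_S-\mathbf 1_{S'}$. Then
$$|\nu(S)-\nu(S')|\le3\delta w,\qquad a(S')\ge(1-6\delta)a(S),\qquad\|Du\|_{\hat Q}^2\le25\delta^2w\operatorname{tr}\hat Q.$$
Also $\|Du\|^2\le\nu(S)+\nu(S')\le3w$. Therefore
$$\|Du\|_Q^2\le\|Du\|_{\hat Q}^2+3w\,\zeta H\le52\,\delta^2wLB.$$
Substituting into (2) with $H=L/w$, we obtain
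$$|B_H(S)-B_H(S')|\le\big(6L^2+\sqrt{208}\,L^{3/2}\big)\delta B\le21\epsilon B.$$
The score of $S'$ is thus at least
$$a(S')\big(B_H(S')-2\zeta H\big)\ge(1-6\delta)(1-22\epsilon-2\delta^2)\,a(S)B\ge(1-25\epsilon)z_\kappa.\qquad\square$$

#### 5.2.4. Solving extensions of the problem

For rank cutoffs, each cutoff can be simulated on its own time scale. This removes $\kappa$.

**Corollary 1.** *Under the MNL model with rank cutoffs, with arbitrary weights and any given cutoff distribution $\lambda$, one can find $\hat S\in\Omega$ such that $R(\hat S)\ge(1-\epsilon)z^*$ with probability at least $4/5$. The running time is $2^{O(\epsilon^{-2}\log^5(1/\epsilon))}$ times a polynomial in the input size.*

*Proof.* Let $F_k$ consist of option 0 and the $n-k+1$ products of smallest weight, and put $V_k=\nu(F_k)$. Let $B^k$ be the function $B$ for the rule $T_k$, so that $B=\sum_k\lambda_kB^k$.

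Some clock of $F_k$ rings by time $T_k$. Before $T_k$, the clocks that have not rung have total rate at least $V_k$, and $T_k$ occurs within $k$ rings. These two facts give
$$B^k(S)\ge\frac1{V_k+\nu(S)},\qquad\mathbb E[T_k^2]\le\frac{k(k+1)}{V_k^2}\le\frac{2n^2}{V_k^2}.\tag{9}$$

Run Algorithm 1 with $\kappa=2n^2/\epsilon$ and the following changes. Put $H_k=\min\{H,\ n^2L/(\epsilon V_k)\}$ and $\Lambda=\sum_k\lambda_kH_k$. Replace $B_H$, $b_H$, $Q$, $\hat Q$ and $\hat B$ by the $\lambda$-weighted sums of the corresponding quantities for the rules $T_k$ with horizons $H_k$. Replace the tolerance $\zeta H$ by $\zeta\Lambda$.

The sampling guarantees hold with this tolerance, by the triangle inequality. The trace bound is preserved, and (2) still holds by Cauchy–Schwarz because $H_k\le H$. The new $B_H$ is still at most $B$. It therefore suffices to verify (8), with $\zeta\Lambda$ in place of $\zeta H$, for an optimal $S$ and $w/2<\nu(S)\le w$.

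First, (9) gives
$$H_k\le\frac{n^2L}{\epsilon\max\{w,V_k\}}\le\kappa L\,B^k(S),$$
so $\zeta\Lambda\le\delta^2B(S)$. Second, truncation at $H_k$ reduces $B^k(S)$ by at most $\epsilon B^k(S)$. If $H_k=H$, this follows from Lemma 2. If $H_k<H$, then $V_k>w$, and by (9) the reduction is at most
$$\mathbb E(T_k-H_k)^+\le\frac{\mathbb E[T_k^2]}{4H_k}\le\frac{\epsilon}{2V_k}\le\epsilon B^k(S).$$
Third, the new $b_H$ is at most the old one. The proof of Theorem 2 now applies. $\square$

Mehrani and Sefair also consider customer categories with different weights. Suppose that category $c=1,\dots,m$ has weights $\nu^c$, its own leaving rule, revenue function $R_c$ and share $\bar w_c$.

**Corollary 2.** *For fixed $m$, Theorem 2 holds for the objective $\sum_c\bar w_cR_c(S)$ and for the robust objective $\min_cR_c(S)$. The benchmark is the best feasible assortment from which every category buys with probability at least $1/\kappa$.*

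*Proof.* Guess a pair $(w_c,A_c)$ for each category. Compute $G_c$ as in Lines 3–4, using $\zeta/m$ in Lemma 3. Apply Proposition 2 to the $2m$ vectors $\nu^c/w_c$ and $a^c/A_c$, with $G=\frac1m\sum_cG_c$ and tolerance $\delta/\sqrt m$. Since $\|u\|_{G_c}\le\sqrt m\,\|u\|_G$, a single candidate satisfies the estimates in the proof of Theorem 2 for all categories. Score each candidate by the weighted sum, or the minimum, of its $m$ scores. $\square$

## 6. Computational limits

We examine the dependence of Theorem 2 on $\epsilon$ and on $\kappa$, and then compare Problem (1) with the worst-case model.

### 6.1. Dependence on the accuracy

We use the following consequence of the quasi-linear PCP theorem (Dinur 2007) and the standard linear-size reductions to Max-Cut (Papadimitriou and Yannakakis 1991; see also Fotakis et al. 2016, Section 6). There are a constant $\beta>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to a loopless multigraph with $k\le s\,\mathrm{polylog}(s)$ edges and an integer $q\in[k/2,k]$. The maximum cut is at least $q$ if the formula is satisfiable, and at most $(1-\beta)q$ otherwise.

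**Proposition 3.** *Consider instances with unit weights and revenues, the single constraint $|S|\le n/2$, and a leaving probability that depends only on the first two unavailable products. Suppose that a randomized algorithm finds $(1-\epsilon)$-optimal assortments for them in time $2^{O(\epsilon^{-\alpha})}\mathrm{poly}(n)$, where $0<\alpha<2$. Then 3-SAT with $s$ clauses can be solved in randomized time $2^{s^{\alpha/2}\mathrm{polylog}(s)}$. If the running time is $\mathrm{poly}(n,1/\epsilon)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take the multigraph above, with vertex set $V$. We may assume that $k$ is large and no vertex is isolated, so $|V|\le2k$. Orient the edges. Let $p=2k^4$, draw independent uniform signs $h_e^j$ for all edges $e$ and $j=1,\dots,p$, and define
$$\varphi_j(x)=\sum_{e=(u,v)}h_e^j(x_u-x_v)=\sum_{v\in V}\deg(v)\,c_{vj}\,x_v,\qquad\text{where }|c_{vj}|\le1.$$

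Let $\chi(l)$ be the expected absolute value of a sum of $l$ independent uniform signs. It is nondecreasing and asymptotic to $\sqrt{2l/\pi}$. If $x\in\{\pm1\}^V$ cuts $l$ edges, then $\mathbb E|\varphi_j(x)|=2\chi(l)$ and $|\varphi_j(x)|\le2k$. By Hoeffding's inequality, with probability at least $1-2\cdot4^ke^{-k^2}$, every average $\frac1p\sum_j|\varphi_j(x)|$ is within 1 of its mean. In that event,
$$\Phi=\max_{x\in\{\pm1\}^V}\frac1p\sum_j|\varphi_j(x)|$$
is at least $2\chi(q)-1$ for a satisfiable formula, and at most $2\chi(\lfloor(1-\beta)q\rfloor)+1$ otherwise. These thresholds differ by $\Omega(\sqrt k)$.

Create $2p$ *objects*: $k^3\deg(v)$ copies of each vertex $v$, and the indices $j=1,\dots,p$. Each object $o$ gives two products $o^+$ and $o^-$, so $n=4p$. A customer whose first two options are unavailable products stays with probability $(1+\sigma\sigma'c_{vj})/2$ if these are, in either order, a copy of $v$ with sign $\sigma$ and the index $j$ with sign $\sigma'$. For any other pair she stays with probability $1/2$. She never leaves early at any other time.

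Revenue is monotone in $S$, so we may assume $|S|=n/2$. Put $y_o=\mathbb 1\{o^+\notin S\}-\mathbb 1\{o^-\notin S\}$, and let $x_v\in[-1,1]$ be the average of $y_o$ over the copies of $v$. A given ordered pair of products heads the list with probability $1/(n(n+1))$. A customer who stays then buys with probability $n/(n+2)$. Hence
$$R(S)=R_0+\frac{k^3}{(n+1)(n+2)}\sum_{j=1}^py_j\,\varphi_j(x),$$
where $R_0$ depends only on $n$. This bilinear expression is maximized at sign vectors, which are attained by offering one product of each object. Therefore
$$z^*=R_0+\frac{k^3p}{(n+1)(n+2)}\,\Phi,$$
and the coefficient of $\Phi$ is $\Theta(1/k)$.

The two cases are thus separated by a gap of $\Omega(k^{-1/2})$ in $z^*\le1$. Since $R$ can be evaluated exactly, a $(1-\epsilon)$-optimal assortment decides satisfiability when $\epsilon$ is a small constant multiple of $k^{-1/2}$. Both claims follow. $\square$

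For these instances $\kappa=3$ suffices, so the bound concerns the dependence on $\epsilon$ alone.

### 6.2. Dependence on the purchase probability

**Proposition 4.** *Fix an integer $C\ge1$. For each $k\ge2$ there is a family of unconstrained instances, with numerical data of size $\mathrm{poly}(k)$ and with $z_\kappa=z^*$ for $\kappa=2\,k!$, such that any algorithm earning $z^*/C$ with probability $2/3$ on all of them needs at least $\kappa/6$ simulator calls.*

*Proof.* Take one product of weight 1 and revenue $r=6C\,k!$, and $k$ cheap products of revenue 1 and weight $M=4Ckr$. Under the rule $T^\circ$, the customer leaves early once all cheap products have been found missing. For a permutation $\tau$, the rule $T^\tau$ is the same, except that she never leaves early if the cheap products appear in the order $\tau$.

Under $T^\tau$, the expensive product alone earns at least $r/(2\,k!)=3C$. Every other assortment earns at most $1+r/M\le2$. Under $T^\circ$, the expensive product alone earns at most $rk/M=1/(4C)$, while $z^*\ge1/2$. In both cases an optimal assortment sells with probability at least $1/(2\,k!)$.

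The algorithm must therefore return the expensive product alone with probability at least $2/3$ under each $T^\tau$, and with probability at most $1/3$ under $T^\circ$. One call distinguishes $T^\circ$ from at most one $T^\tau$. Averaging over $\tau$, at least $k!/3$ calls are needed. $\square$

### 6.3. Comparison with the worst-case model

Mehrani and Sefair (2020) maximize $\pi(S)\,a(S)/(1+\nu(S))$. Here $\pi(S)$ is the minimum of $\prod_{k=1}^{\bar u}(1-\eta_{i_kk}\,p^0_{i_k})$ over all lists $i_1,\dots,i_{\bar u}$ of distinct unavailable products.

**Proposition 5.** *With a cardinality constraint and $\bar u$ part of the input, this problem is NP-hard to approximate within a factor of $2^n$, even with unit weights and revenues.*

*Proof.* Consider an instance of Clique with vertices $1,\dots,\bar u$, target size $s\ge3$, and $m>\binom s2$ edges. The products are $t=m+\bar u$ copies of each edge, and $\bar c=t\big(m-\binom s2\big)$. Put $\Gamma=n+2$. If a copy of edge $e$ is missing in position $k$, the customer stays with probability $2^{-\Gamma(k+\mathbb 1\{k\in e\})}$. The leaving probabilities are positive and nondecreasing in $k$, so they have the form $\eta_{ik}p_i^0$ with $\eta_{i1}=1$ and $\eta_{ik}$ nondecreasing.

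Let $\omega(S)$ be the size of a maximum matching between unavailable copies and their endpoints. At least $\bar u$ products are unavailable, so each such matching extends to a full list. Hence
$$\pi(S)=2^{-\Gamma(\bar u(\bar u+1)/2+\omega(S))}.$$

If there is an $s$-clique, omitting all copies of its edges gives $\omega(S)\le s$. Suppose there is none. Every feasible $S$ omits at least $t\binom s2$ products. Since $t>m$, it omits two or more copies of each of at least $\binom s2$ edges. These edges cover at least $s+1$ vertices, all of which can be matched, so $\omega(S)\ge s+1$.

The remaining factor $|S|/(1+|S|)$ lies in $[1/2,1]$ for nonempty $S$. The optimal values in the two cases therefore differ by a factor of at least $2^{n+1}$. $\square$

On the same instances, Theorem 2 with $\kappa=n+1$ approximates the optimal *expected* revenue under logit lists to any fixed accuracy in polynomial time.

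## 7. Conclusions

Under logit preferences, the cumulative effect of product unavailability does not have to be simplified to make assortment optimization approximable. Any leaving behavior that can be simulated admits an efficient approximation scheme, provided that sales are not extremely rare. Without constraints, revenue ordering already secures half of the optimum. By contrast, replacing random lists with worst-case lists makes the cardinality-constrained problem inapproximable.

The scheme is a complexity result, and its constants are too large for direct use. Two questions remain open. The first is whether a similar running time is possible from sales data alone, without a simulator. The second is whether rank cutoffs, or product- and position-dependent leaving probabilities, admit a fully polynomial scheme. Proposition 3 does not exclude this, because its rule depends on pairs of products.
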